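# The Worst-Case Exponent of Block-$k$ Descent ($k\ge3$) for the Sparse Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The decomposition algorithm of Yuan, Shen and Zheng minimizes a generalized Rayleigh quotient over $s$-sparse vectors in $\mathbb R^n$ by changing $k$ coordinates at a time. We ask how quickly any choice of working sets can reach a block-$k$ optimal point. For fixed $s$ and $3\le k\le 2s-2$, we construct sparse PCA and sparse Fisher discriminant instances on which every such descent must visit $\Omega(n^{\min\{s,\,2s-1-k\}})$ supports. This holds for 99% of initial supports when the descent starts from the best vector on that support. The exponent is best possible. Thus, for $3\le k<s$, no working set rule improves on the order of exhaustive search in the worst case, and uniformly random working sets need $\Omega(n^{s+2})$ iterations. If all coefficients may be refitted after each exchange of $r<s$ support elements, the exact exponent is $s-r$. For $k=2$ we only place the exponent between $s-1$ and $s$.

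## 1. Introduction

We study descent methods for the problem
$$\min_{x\in\mathcal X}\ f(x)\triangleq\frac{x^TAx}{x^TCx},\qquad \mathcal X\triangleq\{x\in\mathbb R^n:\ x\ne0,\ \|x\|_0\le s\},\tag{1}$$
where $A$ is symmetric, $C$ is positive definite and $s\ge2$. Exhaustive search solves (1) by examining $\binom ns$ supports.

Yuan, Shen and Zheng [12] proposed a decomposition algorithm that repeatedly selects a working set of $k$ coordinates and optimizes over them, keeping the others frozen. Its target is a *block-$k$ optimal* point, which no change of $k$ coordinates improves. This notion extends the coordinate-wise conditions of Beck and Eldar [2] and Beck and Vaisbourd [3]. The analysis in [12] gives a rate for a stationarity measure, but does not determine how many supports must be visited. One may hope that a good working set rule, or a larger $k$, keeps this number far below $\binom ns$.

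Li and Xie [8] found the tight approximation ratio of swap local search for sparse PCA. Hazimeh and Mazumder [5] distinguish swaps with partial and with full refitting in sparse regression. In discrete optimization, instances on which every improving sequence is exponentially long go back at least to Schäffer and Yannakakis [11]; see [4, 7, 10] for later constructions. Long induced paths, or snakes, in products of complete graphs were studied by Abbott and Katchalski [1]. Kaznatcheev [6] uses snakes to force long ascents, through a constraint that reads all variables of the snake at once.

These results leave three difficulties for Problem (1). **(i)** A bound exponential in the number of Boolean variables does not identify the exponent of $n$ for given $s$ and $k$. **(ii)** A quadratic form has only pairwise interactions. **(iii)** If every single swap were available, a descent could always finish within $O(n^{s-1})$ steps. A lower bound of order $n^s$ must therefore use the frozen coefficients.

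We show that, for fixed $s$ and $3\le k\le2s-1$, the worst-case exponent is
$$d(s,k)\triangleq\max\{1,\ \min\{s,\ 2s-1-k\}\}.$$
Enlarging the working set does not change it until $k=s$. From there up to $k=2s-2$, each added coordinate saves one factor of $n$. We know of no earlier determination of this exponent.

The threshold comes from scale invariance. One frozen nonzero coefficient can be matched by rescaling, whereas two determine a ratio. When $k<s$, every exchange between supports of size $s$ preserves such a ratio. Our instances record the state of a counter in these ratios, so the counter cannot jump.

**Contributions:** **(i)** We build a long counter from pairwise interactions (Section 3). **(ii)** We embed it in sparse PCA and in well-conditioned sparse Fisher discriminant analysis (Section 4). **(iii)** We prove lower and upper bounds with matching exponents, for frozen coefficients with $k\ge3$ and for swaps with refitting. We also prove a stronger lower bound for random working sets (Section 5).

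**Notation:** We write $[s]=\{1,\dots,s\}$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_S$ is the indicator of $S$. The principal submatrix of $X$ on $S$ is $X_S$. For $h\in\mathbb R^s$, the vector $\bar h$ is $h$ with its mean subtracted from every entry. Norms without subscripts are Euclidean or spectral.

## 2. Generalized Eigenvalue Problems and Block Descent

Our instances are determined by a symmetric matrix $E$ with $\|E\|\le1/n$. The same $E$ serves in two models.

- **Principal Component Analysis (PCA).** The covariance matrix is $I+\mathbf 1\mathbf 1^T-E$. Thus $A=E-I-\mathbf 1\mathbf 1^T$ and $C=I$.
- **Fisher Discriminant Analysis (FDA).** The class means differ by $\mathbf 1$, and the class covariances sum to $I+E/s$. Thus $A=-\mathbf 1\mathbf 1^T$ and $C=I+E/s$.

**Definition 1.** **(i)** For $x,y\in\mathcal X$, the move from $x$ to $y$ is a *block-$k$ step* if $\|x-y\|_0\le k$. It is an *$r$-swap step* if $|\operatorname{supp}x\cup\operatorname{supp}y|\le s+r$.

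**(ii)** A point is *block-$k$ optimal* if no block-$k$ step from it decreases $f$.

**(iii)** A *block-$k$ descent* is a sequence $x^0,x^1,\dots$ joined by block-$k$ steps along which $f$ does not increase. An *$r$-swap descent* is defined likewise. A descent *reaches* $x$ if $x$ is a multiple of an iterate or of an accumulation point of $x^t/\|x^t\|$.

**Remarks.** **(i)** Algorithm 1 of [12] generates a block-$k$ descent for every working set rule and every proximal parameter $\theta\ge0$. Indeed, the current point is feasible for its subproblem, and the proximal term is nonnegative and vanishes there. **(ii)** An $r$-swap step may refit all coefficients. Every block-$k$ step is a $\lfloor k/2\rfloor$-swap step.

## 3. The Proposed Counter

This section is combinatorial. It combines a spaced version of the reflected Gray code with parity checks from a Cauchy matrix, a standard source of MDS codes [9]. We need to express both through pairwise terms.

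Fix $d\in[s]$, an even integer $m\ge2$ and a prime $p$ with $s\le p\le2s$. Put
$$\rho=s-d,\qquad D=14p^3,\qquad N=(m+1)D,\qquad \Sigma=\{D,2D,\dots,mD\}.$$
The elements of $\Sigma$ are called *stations*. A *word* $z=(a_1,\dots,a_d,v_1,\dots,v_\rho)$ has $s$ letters, with ranges
$$0\le a_j<2N\ \ (j<d),\qquad 0\le a_d\le N,\qquad 0\le v_i<spN.$$
All letters are integers. The *position* of $z$ is the vector $g$ with $g_j=\min\{a_j,2N-a_j\}$. Two words are *close* if $\|g-g'\|_\infty<D$. A function of words is *pairwise* if it is a sum of functions of at most two letters each.

### 3.1 Counting letters

Let $c(t)\in\{0,1\}$ be the parity of the number of stations strictly below $t\bmod N$. Since $m$ is even,
$$c(0)=c(N)=0,\qquad c(t+1)\equiv c(t)+[t\in\Sigma]\pmod 2\quad(0\le t<N),\tag{2}$$
where $[t\in\Sigma]$ is an indicator. Define
$$\pi_d=a_d,\qquad \pi_j=(a_j-Nc(a_{j+1}))\bmod 2N\quad(j<d).$$
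Call $a$ *regular* if, for every $j<d$,
$$\pi_j\le N\ \text{ when }(a_{j+1}\bmod N)\in\Sigma,\qquad \pi_j=0\ \text{ otherwise.}\tag{3}$$
Each condition in (3) involves two letters.

We have $\pi_j\equiv a_j\pmod N$. Hence regular vectors $a$ correspond bijectively to vectors $\pi\in\{0,\dots,N\}^d$ in which, for $j<d$, $\pi_j=0$ unless $\pi_{j+1}\in\Sigma$. The inverse map is $a_j=(\pi_j+Nc(\pi_{j+1}))\bmod2N$, and
$$g_j=\begin{cases}\pi_j,&j=d\text{ or }c(\pi_{j+1})=0,\\ N-\pi_j,&\text{otherwise.}\end{cases}\tag{4}$$
All entries of $\pi$ after its first nonzero entry are stations. Consequently, *at most one $g_j$ of a regular vector is not divisible by $D$.*

Let $\omega(\pi)=\sum_j(N+1)^{j-1}\pi_j$, and define the *progress* of a regular vector by
$$\kappa=\big|\{\xi\in\Sigma^d:\ \omega(\xi)\le\omega(\pi)\}\big|.$$
It is $0$ at $\pi=0$ and $m^d$ at $\pi^*=(0,\dots,0,N)$.

**Lemma 1.** **(i)** *If $a$ is regular and $\pi\ne\pi^*$, changing one letter gives a regular $a'$ with $\|g'-g\|_1=1$ and $\omega(\pi')>\omega(\pi)$.* **(ii)** *Close regular vectors satisfy $|\kappa-\kappa'|\le1$.*

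*Proof.* **(i)** We have $\pi_d<N$, since $\pi_d=N$ forces $\pi=\pi^*$. Call $j$ free if $j=d$ or $\pi_{j+1}\in\Sigma$. Take the least free $j$ with $\pi_j<N$.

For $i<j$, the entry $\pi_i$ is $N$ if $i$ is free and $0$ otherwise, so it is not a station. Hence $\pi_i=0$ for $i<j-1$, and $\pi_{j-1}=N[\pi_j\in\Sigma]$ if $j>1$. The vector
$$\pi'=(0,\dots,0,\pi_j+1,\pi_{j+1},\dots,\pi_d)$$
corresponds to a regular $a'$ and has larger $\omega$. By (2) and the inverse formula, only the letter $a_j$ changes. By (4), $g_j$ changes by one.

**(ii)** Suppose $\omega(\pi)<\omega(\xi)\le\omega(\pi')$ with $\xi\in\Sigma^d$. Let $j$ be the largest index with $\pi_j\ne\pi'_j$. Then $\xi_i=\pi_i$ for $i>j$, and $\pi_j\le\xi_j\le\pi'_j$. By (4), $\pi'_j-\pi_j<D$, so $\xi_j$ is the only station in this interval. If $j=1$, this determines $\xi$, as required.

If $j>1$, put $\Delta=|g_{j-1}-g'_{j-1}|$. There are three cases.

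- If $\pi_j<\xi_j<\pi'_j$, then $\pi_{j-1}=\pi'_{j-1}=0$ and $c(\pi_j)\ne c(\pi'_j)$. Thus $\Delta=N$.
- If $\xi_j=\pi'_j$, then $\pi_{j-1}=0$ and $c(\pi_j)=c(\pi'_j)$. Thus $\Delta=\pi'_{j-1}\ge\xi_{j-1}\ge D$.
- If $\xi_j=\pi_j$, then $\pi'_{j-1}=0$ and $c(\pi_j)\ne c(\pi'_j)$. Thus $\Delta=N-\pi_{j-1}\ge N-\xi_{j-1}\ge D$.

Each case contradicts closeness. ∎

### 3.2 Check letters

For $i\in[\rho]$ and $j\in[d]$, let $H_{ij}\in[p-1]$ be the inverse of $d+i-j$ modulo $p$. This is a Cauchy matrix over $\mathbb F_p$. Every square submatrix is therefore nonsingular modulo $p$, and hence over $\mathbb R$. Put
$$\ell_i(z)=v_i-\sum_jH_{ij}g_j.$$
A word is *valid* if $a$ is regular and $|\ell_i|\le p$ for all $i$. The zero word is valid. Let $z^*$ be the valid word with $\pi=\pi^*$ and all $\ell_i=0$.

**Lemma 2.** *Valid words that differ in at most $\rho$ letters are close.*

*Proof.* Let $\Delta=g'-g$ have support $\mathcal J\neq\emptyset$. At most $\rho-|\mathcal J|$ check letters differ. So the check letters agree on a set $\mathcal I$ with $|\mathcal I|=|\mathcal J|$, and $y=H_{\mathcal I\mathcal J}\Delta_{\mathcal J}$ satisfies $\|y\|_\infty\le2p$.

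Let $\mathcal K=\{j:D\nmid\Delta_j\}$. Then $|\mathcal K|\le2$ and $y\equiv H_{\mathcal I\mathcal K}\Delta_{\mathcal K}\pmod D$. Every minor of order $|\mathcal K|+1$ of $[H_{\mathcal I\mathcal K}\mid y]$ is thus divisible by $D$. Its absolute value is at most $3!\,p^2\cdot2p<D$, so it vanishes. Since $H_{\mathcal I\mathcal K}$ has independent columns, $y$ lies in their span.

Nonsingularity of $H_{\mathcal I\mathcal J}$ now gives $\mathcal J=\mathcal K$. Cramer's rule for this system of order at most two gives $\|\Delta\|_\infty\le4p^2<D$. ∎

**Lemma 3.** *There are integer-valued pairwise functions $P$ and $V$, vanishing at the zero word, with the following properties.*

**(i)** *$P\ge0$, with equality exactly on valid words.*

**(ii)** *For every valid $z\ne z^*$, changing one letter gives a valid $z'$ with $V(z')\le V(z)-1$ and $\|g'-g\|_1\le1$.*

*Proof.* **(i)** Let $\chi(t)=\operatorname{dist}(t,2p\mathbb Z)^2$. Then $t^2-\chi(t)\ge0$, with equality exactly when $|t|\le p$. Define the pairwise function
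$$P_0=\sum_i\Big(\ell_i^2-\chi(v_i)-\sum_j\big(\chi(v_i-H_{ij}g_j)-\chi(v_i)\big)\Big).$$
If $a$ is regular, at most one $g_j$ is not divisible by $2p$. Periodicity then gives $P_0=\sum_i(\ell_i^2-\chi(\ell_i))$. Obtain $P$ by adding $1+\max|P_0|$ for each violated condition in (3).

**(ii)** Take $V=\sum_i\ell_i^2-(sp^2+1)\omega(\pi)$. It is pairwise because each $\pi_j$ depends on at most two letters. If some $\ell_i\ne0$, change $v_i$ to make it zero. Otherwise apply Lemma 1(i). Afterwards all $|\ell_i|<p$, so the word is valid and $V$ has fallen by at least $sp^2+1-\rho p^2\ge1$. ∎

### 3.3 Coefficients

We next choose the pattern that the nonzero coefficients will follow. Let $\beta=2sN+1$, and define $h(z)\in\mathbb Z^s$ by
$$h_i(z)=i\sum_{j=1}^d\beta^{j-1}\,\big|\{t\in[g_j]:\ t\equiv i\!\!\pmod s\}\big|.\tag{5}$$

**Lemma 4.** **(i)** *If $\|g'-g\|_1\le1$, then $h(z')-h(z)$ has at most one nonzero entry.* **(ii)** *If $z,z'$ are not close, the $s$ entries of $h(z')-h(z)$ are pairwise distinct.*

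*Proof.* Part (i) is immediate. For (ii), let $b_{ij}$ be the change in the count in (5). Then $|b_{ij}|\le N$ and $|b_{ij}-(g'_j-g_j)/s|<1$. Entries $i\ne l$ of $h(z')-h(z)$ differ by
$$\sum_j\beta^{j-1}(ib_{ij}-lb_{lj}).$$
The integer coefficients in this sum have absolute value at most $\beta-1$, so the sum vanishes only if they all do. Some $j$ has $|g'_j-g_j|\ge D\ge2s^2$. For this $j$,
$$|ib_{ij}-lb_{lj}|>|i-l|\,|g'_j-g_j|/s-2s\ge0.\qquad∎$$

## 4. Building the Matrices

We use two variants of the construction.

- The *frozen variant*, for block-$k$ steps, has $d=d(s,k)$ and $h$ as in (5).
- The *refitting variant*, for $r$-swap steps, has $d=s-r$ and $h\equiv0$.

**Coordinates.** Create a coordinate $(j,b)$ for every slot $j\in[s]$ and every letter $b$ allowed in that slot. Their number is
$$n_0\le s^2pN\le224s^6(m+1).\tag{6}$$
Assume $n\ge n_0+s$, and call the other coordinates *blank*. A word $z$ corresponds to the set $S(z)=\{(j,z_j):j\in[s]\}$, whose elements we index by their slots.

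A pair of distinct coordinates is *forbidden* if both lie in one slot, or if one is blank and the other carries a nonzero letter. An $s$-set without forbidden pairs is *allowed*. An allowed set is either some $S(z)$ or an *entry set*, which consists of at least one blank together with elements of $S(0)$.

The set $S(z)$ inherits $P,V,h$ from $z$. For an entry set, put $P=0$ and $h=0$, and let $V$ be its number of blanks. For the purposes of closeness and progress, its word is the zero word.

**The first matrix.** Write $h(z)=\sum_{\alpha\in S(z)}\psi(\alpha)$, where $\psi(\alpha)\in\mathbb Z^s$ is the contribution of one letter. It is zero for check letters and zero letters. For a non-forbidden pair $\alpha=(j,b)$, $\alpha'=(l,b')$, including $\alpha=\alpha'$, set
$$W_{\alpha\alpha'}=-s\big(\bar\psi_l(\alpha)+\bar\psi_j(\alpha')\big).$$
Non-forbidden entries involving a blank are zero. Forbidden entries equal $s^2(1+w_0)$, where $w_0$ is the largest absolute value of the other entries. Summing a row gives
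$$W_S\mathbf 1=-s\bar h(S),\qquad \mathbf 1^TW_S\mathbf 1=0\qquad\text{for allowed }S.\tag{7}$$
Every other $s$-set has $\mathbf 1^TW_S\mathbf 1\ge1$.

**The other two matrices.** A pairwise function $\Phi$ with $\Phi(0)=0$ can be written as $\sum_{j<l}\Phi_{jl}(z_j,z_l)$ with every $\Phi_{jl}(0,0)=0$. Represent it by the symmetric matrix with entry $\Phi_{jl}(b,b')/2$ at $((j,b),(l,b'))$ and zeros elsewhere.

Let $U$ represent $P+s\|\bar h\|^2$, which is pairwise because $h$ is additive. Let $Y$ represent $V$, with an extra diagonal entry $1$ at each blank. For every allowed $S$,
$$\mathbf 1^TU_S\mathbf 1=P(S)+s\|\bar h(S)\|^2,\qquad \mathbf 1^TY_S\mathbf 1=V(S).\tag{8}$$

**The perturbation.** All entries of $W,U,Y$ and $h$ are bounded in absolute value by an integer $L$ with $n\le L\le n^{O(s)}$. Define
$$E=\varepsilon^2W+\varepsilon^4U+\varepsilon^5Y,\qquad\varepsilon=L^{-c_1}.$$
Below, $O_L(\cdot)$ hides a factor at most $L^{c_0}$, where $c_0$ is an absolute constant independent of $c_1$. We take $c_1$ to be a sufficiently large absolute integer. Then $\|E\|\le1/n$, and each $O_L(\varepsilon)$ term is less than $10^{-3}$ in absolute value. The entries of $E$ are rationals with $O(s\log n)$ bits.

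**A common objective.** Put
$$Q(x)=s\|x\|^2-(\mathbf 1^Tx)^2+x^TEx,\qquad F(x)=Q(x)/\nu(x).$$
For PCA take $\nu=\|x\|^2/s$, so that $f=F/s-s-1$. For FDA take $\nu=(\mathbf 1^Tx)^2/s^2$, so that $f=-s/(1+F/s^2)$, with $F=+\infty$ when $\nu=0$. In both models $f$ is a strictly increasing function of $F$.

If $x$ is supported in an $s$-set $S$ and $x_S=\mathbf 1+u$ with $u\perp\mathbf 1$, then
$$Q(x)=s\|u\|^2+\mathbf 1^TE_S\mathbf 1+2u^TE_S\mathbf 1+u^TE_Su.\tag{9}$$
Suppose also that $S$ is allowed and $u=\varepsilon^2\bar h(S)+w$ with $\|w\|=O_L(\varepsilon^2)$. Then $\nu=1+O_L(\varepsilon^4)$. Inserting (7) and (8) into (9) and completing the square gives
$$F(x)=s\|w\|^2+\varepsilon^4P(S)+\varepsilon^5V(S)+O_L(\varepsilon^6).\tag{10}$$

## 5. Complexity Analysis

Call $x\in\mathcal X$ *low* if $F(x)\le\varepsilon^4/100$. The next three lemmas describe the low points and the steps between them. Their proofs are in the Appendix.

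**Lemma 5 (Shape of Low Points).** *The support $S$ of a low point is an entry set, or is $S(z)$ for a valid word $z$. After rescaling,*
$$x_S=\mathbf 1+\varepsilon^2\bar h(S)+w,\qquad w\perp\mathbf 1,\qquad\|w\|\le\varepsilon^2/10.$$

**Lemma 6 (No Early Stop).** *In the frozen variant, every low block-3 optimal point has support $S(z^*)$. In the refitting variant, so does every low block-2 optimal point.*

**Lemma 7 (No Shortcut).** *Suppose two low points are joined by a block-$k$ step in the frozen variant, or by an $r$-swap step in the refitting variant. Then their words are close.*

We can now state the main result.

**Theorem 1 (Lower Bounds).** *Let $s\ge2$, $0<\delta<1$ and $M\triangleq\delta n/(1000s^7)\ge1$. In each case below there is a symmetric matrix $E$, with $\|E\|\le1/n$ and rational entries of $O(s\log n)$ bits, for which the conclusion holds in both models of Section 2. It holds for at least a fraction $1-\delta$ of the $s$-sets $S^0$, when $x^0$ minimizes $f$ among vectors supported in $S^0$.*

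**(i)** *Let $3\le k\le2s-1$. Every block-$k$ descent that reaches a block-3 optimal point, and in particular one that reaches a block-$k$ optimal point, visits more than $M^{d(s,k)}$ distinct supports.*

**(ii)** *Let $1\le r\le s-1$. Every $r$-swap descent that reaches a block-2 optimal point visits more than $M^{s-r}$ distinct supports.*

*Proof.* Let $y=\delta n/(224s^7)>4$, and take the largest even $m$ with $m+1\le y$. Then $m\ge2$ and $m>y-3\ge y/4\ge M$. Use the frozen variant for (i) and the refitting variant for (ii).

By (6), $n_0\le\delta n/s$. A uniformly random $S^0$ therefore consists of blanks with probability at least $1-\delta$. In that case $F(x^0)\le F(\mathbf 1_{S^0})=s\varepsilon^5$. All iterates are then low, and the initial progress is $0$.

Let $x$ be the block-optimal point reached. Continuity gives $f(x)\le f(x^0)$, so $x$ is low, and Lemma 6 shows that its support is $S(z^*)$. Since $x$ has $s$ nonzero entries, some iterate has this support. That iterate has progress $m^d$.

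By Lemma 7 and Lemma 1(ii), a step changes the progress by at most one. Thus all values $0,1,\dots,m^d$ occur. Progress is a function of the support, which proves the claim. ∎

No sequence in $\mathcal X$ visits more than $n^s$ supports, so the exponent in (i) cannot be increased when $k<s$. The next theorem, proved in the Appendix, covers the other cases.

**Theorem 2 (Upper Bounds).** *Consider any instance of (1) and any $x^0\in\mathcal X$.*

**(i)** *If $s\le k\le2s-1$, some block-$k$ descent ends at a block-$k$ optimal point within $3n^{d(s,k)}$ steps.*

**(ii)** *If $1\le r\le s-1$, some $r$-swap descent ends within $3n^{s-r}$ steps at a point that no $r$-swap step improves. Such a point is block-$(2r+1)$ optimal.*

The random strategy of [12] loses two further factors of $n$.

**Corollary 1 (Random Working Sets).** *In Theorem 1(i), let $S^0$ consist of blanks. All block-3 optimal points with value at most $f(x^0)$, including the global minimizers, have the same support. Suppose each step of a descent changes only coordinates in a fresh, uniformly random $k$-set. The probability of visiting this support within $T$ iterations is at most*
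$$\frac{1800\,s^6\,T}{n^2M^{d(s,k)}}.$$

*Proof.* The first claim is Lemma 6. A valid word close to the zero word has $\pi_d<D$ and progress $0$. So a step that increases progress joins two sets $S(z)$ and $S(z')$. It replaces some counting letter by one of fewer than $4D$ letters whose positions differ from its own by less than $D$.

The working set must therefore contain one of at most $4sD$ pairs determined by the current point. This has conditional probability at most $4sDk^2/n^2\le1800s^6/n^2$. Reaching $S(z^*)$ takes at least $m^d$ such steps, and Markov's inequality gives the bound. ∎

**Remarks.** **(i)** For fixed $s$ and $3\le k<s$, refitting lowers the worst-case exponent from $s$ to $s-\lfloor k/2\rfloor$. No choice of working sets or proximal parameter achieves this.

**(ii)** Theorem 1 allows $s$ to grow. For fixed $\delta$ and $3\le k<s$, it gives $n^{(1-o(1))s}$ supports when $s=n^{o(1)}$. It gives $2^{\Omega(n^{1/7})}$ supports when $s=\lfloor(\delta n/2000)^{1/7}\rfloor$.

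**(iii)** Theorem 1(ii) with $r=\lfloor k/2\rfloor$ applies to block-$k$ methods that aim only at block-2 optimality, as the swapping strategy of [12] does. For $k=2$ it gives the exponent $s-1$, against the trivial upper bound $s$. We do not close this gap for $s\ge3$.

**(iv)** The improvements along these descents are very small. A run with a fixed stopping tolerance may stop early, at a point that is not block-$k$ optimal. The bounds concern descent methods on worst-case inputs.

## 6. Conclusions

For fixed sparsity and $3\le k\le2s-1$, we have determined the worst-case exponent of block-$k$ descent for the sparse generalized eigenvalue problem. For $3\le k<s$ it equals the exponent of exhaustive search, whatever working sets are chosen. It falls once the block size reaches the sparsity, or when the retained coefficients are refitted. The case $k=2$ and the best dependence of the constants on $s$ remain open.

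# Appendix

## A. Proof of Lemma 5

Choose an $s$-set $S\supseteq\operatorname{supp}x$. In both models $\nu(x)\le\|x\|^2/s$, so $Q(x)\le\varepsilon^4\|x\|^2$. Hence
$$(\mathbf 1^Tx)^2\ge(s-O_L(\varepsilon^2))\|x\|^2.$$
We may therefore rescale so that $x_S=\mathbf 1+u$ with $u\perp\mathbf 1$. The same inequality gives $\|u\|=O_L(\varepsilon)\le1$. By (9),
$$s\|u\|^2+\varepsilon^2\,\mathbf 1^TW_S\mathbf 1\le O_L(\varepsilon^2)\|u\|+O_L(\varepsilon^4).$$
Both terms on the left are nonnegative. It follows first that $\|u\|=O_L(\varepsilon^2)$, and then that $\mathbf 1^TW_S\mathbf 1=O_L(\varepsilon^2)<1$. Thus $\operatorname{supp}x=S$ and $S$ is allowed.

Now (10) applies and gives $s\|w\|^2+\varepsilon^4P(S)\le\varepsilon^4/50$. As $P(S)$ is a nonnegative integer, it is zero. As $s\ge2$, we also have $\|w\|\le\varepsilon^2/10$. ∎

## B. Proof of Lemma 6

Block optimality is invariant under scaling, so normalize $x$ as in Lemma 5. Replace the largest and smallest entries of $w$ by their average. This is a block-2 step. Since $w\perp\mathbf 1$, it reduces $\|w\|^2$ by
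$$\tfrac12(w_{\max}-w_{\min})^2\ge\|w\|^2/(2s).$$
By (10), $F$ changes by at most $-\|w\|^2/2+O_L(\varepsilon^6)$. Optimality therefore forces $\|w\|=O_L(\varepsilon^3)$.

Suppose $S\ne S(z^*)$. Exchanging one element gives an allowed set $S'$ with $P(S')=0$ and $V(S')\le V(S)-1$. For $S=S(z)$ this is Lemma 3(ii). For an entry set, exchange a blank for a missing element of $S(0)$.

Identify the entering coordinate with the leaving one, and write $h=h(S)$ and $h'=h(S')$. By Lemma 4(i), $h'-h$ has at most one nonzero entry. It is zero for an entry set and in the refitting variant. Define $x'$, supported on $S'$, by
$$x'_{S'}=x_S+\varepsilon^2(h'-h).$$
The move from $x$ to $x'$ is a block-3 step, and in the refitting variant it is a block-2 step.

With $\gamma=1+\varepsilon^2\mathbf 1^T(h'-h)/s$, we have $x'_{S'}=\gamma\mathbf 1+\varepsilon^2\bar h'+w$. Hence
$$x'_{S'}/\gamma=\mathbf 1+\varepsilon^2\bar h'+w',\qquad w'=w/\gamma+\varepsilon^2(\gamma^{-1}-1)\bar h'.$$
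Here $w'\perp\mathbf 1$ and $\|w'\|=O_L(\varepsilon^3)$. Equation (10) gives
$$F(x')-F(x)\le-\varepsilon^5+O_L(\varepsilon^6)<0,$$
contradicting optimality. ∎

## C. Proof of Lemma 7

Let $x,x'$ be low, with supports $S,S'$ and words $z,z'$ that are not close. At most one support is an entry set, so every common coordinate lies in a slot where $z$ and $z'$ agree. By Lemma 2 the words differ in at least $\rho+1$ slots. Therefore
$$|S\cap S'|\le d-1,\qquad|S\cup S'|\ge2s-d+1.$$
In the refitting variant the last quantity is $s+r+1$, which excludes an $r$-swap step.

Now consider the frozen variant. If $d=1$, the supports are disjoint and $\|x-x'\|_0=2s>k$. Assume $d\ge2$, so that $k\le2s-1-d$.

Suppose $x$ and $x'$ agree at two common coordinates, in slots $i\ne l$. The ratio of these two entries is then the same for both points. Ratios are unaffected by rescaling, and Lemma 5 gives
$$x_i/x_l=1+\varepsilon^2(h_i-h_l)+w_i-w_l+O_L(\varepsilon^4),$$
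where $h=h(z)$. The analogous formula holds for $x'$ with $h'=h(z')$. Equating them yields
$$|(h'_i-h_i)-(h'_l-h_l)|\le\tfrac4{10}+O_L(\varepsilon^2)<1.$$
The left side is an integer, so it is zero. This contradicts Lemma 4(ii).

Thus the points agree on at most one element of $S\cup S'$, and $\|x-x'\|_0\ge2s-d>k$. ∎

## D. Proof of Theorem 2

Put $d=d(s,k)$ in case (i) and $d=s-r$ in case (ii). Then $2s-d\le k+1$ in the first case, and $2s-d=s+r$ in the second. For a nonempty $R\subseteq[n]$ with $|R|\le d$, define
$$\mu(R)=\min\{f(y):\ y\ne0,\ |R\cup\operatorname{supp}y|\le s\}.$$
The minimum exists by scale invariance and compactness.

Suppose the current point $x$ admits a strictly improving step. Choose $R\subseteq\operatorname{supp}x$ with $|R|=\min\{d,\|x\|_0\}$. Then $f(x)\ge\mu(R)$, and every $y$ feasible in the definition of $\mu(R)$ satisfies
$$|\operatorname{supp}x\cup\operatorname{supp}y|\le\|x\|_0-|R|+s\le2s-d.\tag{11}$$

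If $f(x)=\mu(R)$, take any strictly improving step. The set $R$ is never chosen again, since the objective is now below $\mu(R)$.

If $f(x)>\mu(R)$, we move to a multiple of a minimizer $y$ in at most two steps. In case (ii), one step suffices by (11). In case (i), fix $i\in R$.

- If $y_i\ne0$, rescale $y$ so that $y_i=x_i$. By (11), it differs from $x$ in at most $k$ coordinates.
- If $y_i=0$, replace that entry by a small $\tau\ne0$. The resulting vector $y^\tau$ is feasible for $\mu(R)$ and satisfies $\mu(R)\le f(y^\tau)<f(x)$. Move to a multiple of $y^\tau$ as above, and then set coordinate $i$ to zero.

Afterwards the objective is at most $\mu(R)$, so this situation occurs at most once for each $R$.

Each set $R$ thus accounts for at most three steps. There are at most $n^d$ such sets, so the descent stops within $3n^d$ steps at a point with no improving step. The last claim in (ii) holds because every block-$(2r+1)$ step is an $r$-swap step. ∎
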